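# A Short Proof of Asymptotic Normality for the Jump-Preserving LPRE Estimator, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Yang (2026) state that their jump-preserving estimator of a discontinuous link function in a single-index multiplicative model is asymptotically normal. We give a short, self-contained proof, with the same bias and variance, at continuity points and at points a fixed nonzero fraction of a kernel window away from a jump. The proof consists of one exact identity, used twice, and Jensen's inequality. Four requirements are added to the original conditions: uniform integrability of the squared errors, an index estimate with error $o_p((nh)^{-1/2})$, a threshold that is neither too large nor too quickly vanishing, and $nh^5=O(1)$. Counterexamples show that none of the four can be dropped, and that the original assertion is false at the jump point itself.

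**Keywords** Asymptotic normality, Discontinuous link function, Jump-preserving estimation, Least product relative error

**2020 MR Subject Classification** 62G05, 62G08, 62G20

## 1 Introduction

A symmetric kernel smoother blurs the jumps of a regression function. To avoid this without first locating the jumps, Qiu [12] compared the residuals of two one-sided local linear fits, and Gijbels, Lambert and Qiu [6] added the centered fit as a third candidate. The method was carried over to single-index models in [7, 9], and [3] proved asymptotic normality for a version with varying coefficients and dependent data. For positive responses, [1] introduced the least product relative error (LPRE for short) criterion, which [10] applied to single-index multiplicative models with a smooth link.

Chen and Yang [2] combined these two lines of work. Their main result on the link function, [2, Theorem 3.3], is a central limit theorem for the selected fit. Their argument is the only one for this result that we know. It obtains a preliminary rate from a third-order expansion of the loss. It then computes the bias and variance of all three fits in each region, expands the three residual mean squares, and compares the expansions.

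We show that these computations can be avoided, for two reasons.

- On the logarithmic scale the LPRE loss is $2\cosh$. The normal equations can therefore be written exactly as weighted least squares equations with weights at least $1$. This identity gives first the limit of each fit and then the limit law.
- A fit that crosses a jump need not be computed. Its limiting residual $\rho$ satisfies $\int e^{\rho}\,d\pi=\int e^{-\rho}\,d\pi$, where $\pi$ is the normalized kernel. By Jensen's inequality its residual mean square is then too large, whatever the skewness of the errors.

The plan of first identifying the selected fit comes from [6, 12] and is also that of [2]. Mean value linearization is classical; [1] uses it for parametric LPRE after a separate consistency proof. Obtaining consistency and normality together from convexity is the theme of [8]. Here the elementary gradient bound for strongly convex functions takes the place of their convexity lemmas. With a known index, the only limit theorem we quote is Lindeberg's. To allow an index estimated from the same sample, we also use Nemirovski's inequality [4].

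The statement in [2] needs correction. It fails at a jump point. Elsewhere it needs uniform integrability of the squared errors, an index error $o_p((nh)^{-1/2})$, restrictions on the threshold, and $nh^5=O(1)$. We prove it under these requirements and show that it becomes false when any one of them is removed. As in [2], the rate of the index estimate is a hypothesis. The separate assertion about that estimate, [2, Theorem 3.4], whose proof is omitted there, is neither used nor proved here.

Section 2 recalls the estimator. Section 3 contains the whole proof. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Estimation Procedures

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and
$$Y=\exp(g(U))\,\varepsilon,\qquad U=X^{\mathrm T}\beta_0,\qquad \varepsilon>0 .$$
The vector $\beta_0$ has unit length and a positive first coordinate. Write
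$$\zeta=\log\varepsilon,\qquad \psi=\varepsilon-\varepsilon^{-1}=2\sinh\zeta .$$

Given a kernel $K_c$, put $K_l(t)=K_c(t)I(t<0)$ and $K_r(t)=K_c(t)I(t\ge0)$. Given a point $u$, a bandwidth $h=h_n$ and an index estimate $\widehat\beta$, put
$$t_i=\frac{X_i^{\mathrm T}\widehat\beta-u}{h},\qquad s_i=\frac{U_i-u}{h},\qquad z(t)=(1,t)^{\mathrm T},\qquad z_i=z(t_i).$$
For $v\in\{c,l,r\}$, call observation $i$ *active* if $K_v(t_i)>0$. We write local averages as
$$\langle \xi\rangle=\frac1{nh}\sum_{i=1}^nK_v(t_i)\,\xi_i ,$$
suppressing the dependence on $v$.

The local LPRE fit $\widehat\theta_v=(\widehat a_v,h\widehat b_v)^{\mathrm T}$ minimizes
$$\big\langle Ye^{-\theta^{\mathrm T}z}+Y^{-1}e^{\theta^{\mathrm T}z}\big\rangle=2\big\langle\cosh(\log Y-\theta^{\mathrm T}z)\big\rangle. \tag{2.1}$$
Its residuals are $\widehat\zeta_i=\log Y_i-\widehat\theta_v^{\mathrm T}z_i$. The weighted relative error mean squares and the diagnostic of [2] are
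$$W_v=\frac{\langle e^{2\widehat\zeta}+e^{-2\widehat\zeta}-2\rangle}{\langle1\rangle},\qquad \mathrm{diff}(u)=W_c-\min(W_l,W_r).$$
If $\langle zz^{\mathrm T}\rangle$ is singular, set $\widehat\theta_v=0$ and $W_v=0$; this event will have vanishing probability. For a threshold $\lambda=\lambda_n>0$, the estimator is
$$\widehat g(u)=\begin{cases}\widehat a_c,&\mathrm{diff}(u)\le\lambda,\\ \widehat a_l,&\mathrm{diff}(u)>\lambda,\ W_l<W_r,\\ \widehat a_r,&\mathrm{diff}(u)>\lambda,\ W_l>W_r,\\ (\widehat a_l+\widehat a_r)/2,&\mathrm{diff}(u)>\lambda,\ W_l=W_r.\end{cases} \tag{2.2}$$

## 3 Asymptotic Properties

We use only the following parts of Conditions (C1)–(C5) of [2].

(C1) $X$ is bounded, and $U$ has a bounded continuous density $f$.

(C2) $g$ is right continuous with finitely many jumps. It is twice continuously differentiable between the jumps and has finite one-sided second derivatives at them.

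(C3) $K_c$ is a symmetric Lipschitz density with support $[-\delta,\delta]$.

(C4) $h\to0$ and $nh^4\to\infty$.

(C5) $E(\psi\mid X^{\mathrm T}\beta)=0$ for $\beta$ near $\beta_0$. The functions $\sigma_*^2(x)=E(\psi^2\mid U=x)$, $F(x)=E(\varepsilon+\varepsilon^{-1}\mid U=x)$ and $G(x)=E(\varepsilon^2-\varepsilon^{-2}\mid U=x)$ are bounded and continuous.

We add two conditions. The requirements on $\lambda$ and $h$ appear in Theorem 3.2.

(A1) $\sup_xE\{\psi^2I(\psi^2>T)\mid U=x\}\to0$ as $T\to\infty$.

(A2) $\|\widehat\beta-\beta_0\|=o_p((nh)^{-1/2})$.

**Remark 3.1** Condition (A1) is automatic if $\varepsilon$ is independent of $X$. Condition (A2) holds for every $\sqrt n$-consistent estimate, however it depends on the sample.

In [2], the conditioning variable of (C5) is introduced in (C1) as $X^{\mathrm T}\beta$ for all $\beta$ near $\beta_0$, and we read the centering condition accordingly. It is equivalent to $E(\psi\mid X)=0$. Indeed, $y\mapsto E\{\psi\exp(\mathrm iy^{\mathrm T}X)\}$ is real analytic and vanishes on an open set, hence everywhere. If $\widehat\beta=\beta_0$, the proof needs only $E(\psi\mid U)=0$.

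Fix $u_0$ with $f(u_0)>0$, as the variance formula of [2] requires. We consider four positions of $u$, with $\tau\in(0,\delta)$ fixed:

- (i) $u\to u_0$, where $u_0$ is not a jump point;
- (ii) $u=u_0-\tau h$, where $g$ has a jump of size $d\ne0$ at $u_0$;
- (iii) $u=u_0+\tau h$, for such a jump point;
- (iv) $u=u_0$, for such a jump point.

Positions (i) and (ii) correspond to the regions $D_1$ and $D_{2,l}$ of [2], and (iii)–(iv) to $D_{2,r}$. Let $J=0$ in position (i). Otherwise let
$$J(t)=d\,\{I(u+ht\ge u_0)-I(u\ge u_0)\}.$$
This function does not depend on $n$. Its step is at $\tau$, $-\tau$ and $0$ in positions (ii), (iii) and (iv), respectively. In every position, uniformly for bounded $s$,
$$g(u+hs)=g(u)+J(s)+o(1). \tag{3.1}$$

Functions $f$, $F$, $G$, $\sigma_*^2$ written without an argument are evaluated at $u_0$, and so are the moments $m_k(x)=E(\varepsilon^k\mid U=x)$. By (C5), these moments are bounded and continuous for $k=0,\pm1,\pm2$, since
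$$m_1=m_{-1}=F/2,\qquad m_{\pm2}=(\sigma_*^2+2\pm G)/2 .$$

By (A2), replacing $\widehat\beta$ by $\beta_0$ on an event of vanishing probability ensures that
$$\|\widehat\beta-\beta_0\|\le(nh)^{-1/2}. \tag{3.2}$$
Then $|t_i-s_i|\le\eta:=C(nh^3)^{-1/2}$ for all $i$, where $C$ denotes a generic constant. Since $nh^3=n^{1/4}(nh^4)^{3/4}$, we have $\eta\log n\to0$.

The first lemma contains the law of large numbers and the central limit theorem that we need. Call a function $\phi$ *regular* if it has bounded support and is Lipschitz on each of the open intervals determined by finitely many break points.

**Lemma 3.1** *Assume* (C1)–(C5), (A1) *and* (3.2), *and let $u\to u_0$. Let $\phi$ be regular, $\chi$ bounded and measurable, and $k\in\{0,\pm1,\pm2\}$. Then*
$$\frac1{nh}\sum_i\varepsilon_i^k\phi(t_i)\chi(s_i)\xrightarrow{p}fm_k\int\phi\chi, \tag{3.3}$$
$$\frac1{\sqrt{nh}}\sum_i\psi_i\phi(t_i)\xrightarrow{d}N\Big(0,f\sigma_*^2\int\phi^2\Big). \tag{3.4}$$
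*Moreover,* (3.3) *persists if the nonzero summands are multiplied by factors that are uniformly $1+o_p(1)$.*

**Proof** First replace $t_i$ by $s_i$. The average in (3.3) has mean $\int\phi(s)\chi(s)(fm_k)(u+hs)\,ds$, which tends to the stated limit. Split the summands according to whether $\psi_i^2\le T$, and note that $\varepsilon^k\le\psi^2+2$. For fixed $T$, the first part has variance $O(1/(nh))$. By (A1), the $L^1$ norm of the second part tends to $0$ as $T\to\infty$, uniformly in $n$. This gives (3.3). In (3.4) the summands are independent and centered, the variance converges in the same way, and (A1) gives Lindeberg's condition.

It remains to pass from $s_i$ to $t_i$, which is unnecessary if $\widehat\beta=\beta_0$. For $|t-s|\le\eta\le1$,
$$|\phi(t)-\phi(s)|\le D(s):=C\eta\, I(|s|\le C)+C\,I(s\text{ is within }\eta\text{ of a break point}),$$
and $\int(D+D^2)=O(\eta)$. So the replacement changes the average in (3.3) by $O(\eta)$ in $L^1$. The last assertion of the lemma follows by applying (3.3) to $|\phi|$ and $|\chi|$.

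For (3.4) we use Nemirovski's inequality [4, Corollary 3.5]: independent, centered, square integrable vectors $\xi_i\in\mathbb R^N$ satisfy
$$E\Big\|\sum_i\xi_i\Big\|_\infty^2\le8\log(2N)\sum_iE\|\xi_i\|_\infty^2 .$$
Condition on $X_1,\dots,X_n$, and put $t_i(\beta)=(X_i^{\mathrm T}\beta-u)/h$. The $O(n)$ hyperplanes on which some $t_i(\beta)$ is a break point divide $\mathbb R^p$ into $O(n^p)$ faces of all dimensions (see [11, Section 6.1]). The ball (3.2) has radius at most $h$ for large $n$, so it is covered by $O(n^p)$ cubes of side $h/n$. Intersecting faces with cubes divides the ball into $N=O(n^{2p})$ pieces, on each of which every $\phi(t_i(\beta))$ varies by $O(1/n)$.

Choose a point $\beta^{(j)}$ in each piece. Then $\Delta=\sum_i\psi_i\{\phi(t_i)-\phi(s_i)\}$ satisfies
$$|\Delta|\le\max_{j\le N}\Big|\sum_i\psi_i\{\phi(t_i(\beta^{(j)}))-\phi(s_i)\}\Big|+\frac Cn\sum_i|\psi_i| .$$
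The $\psi_i$ are conditionally independent and, by Remark 3.1, conditionally centered. Applying the inequality and then averaging over the $X_i$ gives
$$E\Delta^2\le C\,n\log n\;E\{\psi_1^2D^2(s_1)\}+C=O(nh\,\eta\log n+1)=o(nh).$$
This proves (3.4). ∎

The second lemma is deterministic.

**Lemma 3.2** *Suppose that $\langle zz^{\mathrm T}\rangle$ is positive definite. Then* (2.1) *has a unique minimizer. For any decomposition $\log Y_i=\theta^{\mathrm T}z_i+x_i+R_i$,*
$$\widehat\theta_v-\theta=\langle wzz^{\mathrm T}\rangle^{-1}\big\{\langle z\sinh x\rangle+\langle wzR\rangle\big\}, \tag{3.5}$$
*where $w_i\ge1$ is the value of $\cosh$ at a point between $x_i$ and $\widehat\zeta_i$.*

**Proof** The Hessian of (2.1) is everywhere at least $2\langle zz^{\mathrm T}\rangle$. So there is a unique minimizer, and it satisfies $\langle z\sinh\widehat\zeta\rangle=0$. By the mean value theorem,
$$\sinh\widehat\zeta_i=\sinh x_i+w_i\{R_i-z_i^{\mathrm T}(\widehat\theta_v-\theta)\}.$$
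Multiply by $z_i$ and average. ∎

Let $\mu_{j,v}=\int t^jK_v(t)\,dt$ and $d\pi_v=K_v(t)\,dt/\mu_{0,v}$. The matrix $S_v=\int zz^{\mathrm T}K_v$ is positive definite. As in Lemma 3.2, $\int\cosh(J-\theta^{\mathrm T}z)\,d\pi_v$ has a unique minimizer $\theta_v$, and the residual $\rho_v=J-\theta_v^{\mathrm T}z$ satisfies
$$\int z\sinh\rho_v\,d\pi_v=0. \tag{3.6}$$

**Theorem 3.1** *Assume* (C1)–(C5), (A1) *and* (3.2). *In each of the positions* (i)–(iv), *and for $v=c,l,r$,*
$$\widehat\theta_v-(g(u),0)^{\mathrm T}\xrightarrow{p}\theta_v,\qquad W_v\xrightarrow{p}\sigma_*^2+\Gamma_v,$$
*where*
$$\Gamma_v=m_2\int(e^{2\rho_v}-1)\,d\pi_v+m_{-2}\int(e^{-2\rho_v}-1)\,d\pi_v .$$
*If $J$ has a step in the interior of the support of $K_v$, then $\Gamma_v>0$. Otherwise $\Gamma_v=0$.*

**Proof** In Lemma 3.2 take $\theta=(g(u),0)^{\mathrm T}+\theta_v$ and $R_i=0$. By (3.1), uniformly over active $i$,
$$x_i=\zeta_i+J(s_i)-\theta_v^{\mathrm T}z_i+o(1).$$
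Applying (3.3) with $\phi(t)=t^jK_v(t)e^{-k\theta_v^{\mathrm T}z(t)}$ and $\chi=e^{kJ}$ gives
$$\langle t^je^{kx}\rangle\xrightarrow{p}fm_k\int t^je^{k\rho_v}K_v . \tag{3.7}$$

The case $k=0$ shows that $\langle zz^{\mathrm T}\rangle\xrightarrow{p}fS_v$. Since $w_i\ge1$, it follows that $\langle wzz^{\mathrm T}\rangle^{-1}=O_p(1)$. The cases $k=\pm1$, with $m_1=m_{-1}$ and (3.6), show that $\langle z\sinh x\rangle\xrightarrow{p}0$. Hence $\widehat\theta_v-\theta\xrightarrow{p}0$ by (3.5).

Consequently $\widehat\zeta_i=x_i+o_p(1)$ uniformly over active $i$, and (3.7) holds with $\widehat\zeta$ in place of $x$. The cases $k=\pm2$, with $m_2+m_{-2}-2=\sigma_*^2$, give the limit of $W_v$.

Finally, the first coordinate of (3.6) says that
$$\int e^{\rho_v}d\pi_v=\int e^{-\rho_v}d\pi_v=\int\cosh\rho_v\,d\pi_v=:M\ge1 .$$
By Jensen's inequality, $\int e^{\pm2\rho_v}d\pi_v\ge M^2$. Therefore
$$\Gamma_v\ge(\sigma_*^2+2)(M^2-1). \tag{3.8}$$
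If $J$ has an interior step, then $\pi_v$ charges both sides of it, so $J$ is not $\pi_v$-almost everywhere affine. Hence $M>1$ and $\Gamma_v>0$. Otherwise $J$ is $\pi_v$-almost everywhere constant, so $\rho_v=0$ almost everywhere and $\Gamma_v=0$. ∎

**Remark 3.2** The corresponding calculation in [2, Theorem 3.2] linearizes the exponential at residuals of the order of $d$, which do not tend to zero. Theorem 3.1 gives the exact limit, and (3.8) settles its sign with no restriction on $d$ or $G$.

To state the main result, introduce the equivalent kernel (see [5]) and its constants:
$$K_v^*(t)=(1,0)S_v^{-1}z(t)K_v(t)=\frac{\mu_{2,v}-\mu_{1,v}t}{\mu_{0,v}\mu_{2,v}-\mu_{1,v}^2}K_v(t),\qquad B_v=\int t^2K_v^*,\qquad V_v=\int (K_v^*)^2 .$$
These are the constants $B_v$ and $V_v$ of [2].

**Theorem 3.2** *Assume* (C1)–(C5), (A1) *and* (A2). *There is a sequence $\ell_n\to0$, depending only on the model, the kernel and the bandwidths, with the following property. Let $f(u_0)>0$, and let $u$, $\lambda$, $v$ and $\kappa$ be as in one row of the table.*

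| Position | Threshold | $v$ | $\kappa$ |
|---|---|---|---|
| (i) | $\lambda\ge\ell_n$ for large $n$ | $c$ | $g''(u_0)$ |
| (ii) | $\limsup\lambda<\Gamma_c$ | $l$ | $g''(u_0-)$ |
| (iii) | $\limsup\lambda<\Gamma_c$ | $r$ | $g''(u_0+)$ |

*In particular, any threshold with $\ell_n\le\lambda\to0$ serves in all these cases. Then $P(\widehat g(u)=\widehat a_v)\to1$ and*
$$\widehat g(u)-g(u)=\frac12h^2\kappa B_v+\frac1{nhFf}\sum_i\psi_iK_v^*(t_i)+o_p\big(h^2+(nh)^{-1/2}\big). \tag{3.9}$$
*If also $nh^5=O(1)$, then*
$$\sqrt{nh}\Big\{\widehat g(u)-g(u)-\frac12h^2\kappa B_v\Big\}\xrightarrow{d}N\Big(0,\frac{\sigma_*^2(u_0)V_v}{F^2(u_0)f(u_0)}\Big). \tag{3.10}$$

**Proof** *Step 1: the selected fit.* In position (ii), Theorem 3.1 gives $\Gamma_l=0$ and $\Gamma_c,\Gamma_r>0$. Thus $\mathrm{diff}(u)\xrightarrow{p}\Gamma_c$ and $W_r-W_l\xrightarrow{p}\Gamma_r$, and (2.2) selects $\widehat a_l$ with probability tending to $1$. Position (iii) is symmetric.

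In position (i), $\mathrm{diff}(u)\xrightarrow{p}0$, so $\widehat a_c$ is selected if $\lambda$ does not vanish too quickly. To obtain one lower bound for all points, let $A$ be a compact subset of the open set $O$ of non-jump points with $f>0$. Let $q_n(A)$ be the supremum of $E\min(1,|\mathrm{diff}(u)|)$ over $u\in A$ and over all estimates satisfying (3.2). Theorem 3.1 applies to every convergent sequence in $A$ and every sequence of such estimates, so $q_n(A)\to0$ by compactness. Take increasing compact sets $A_n\subset O$ whose interiors exhaust $O$ slowly enough that $q_n(A_n)\to0$. Put $\ell_n=q_n(A_n)^{1/2}+1/n$. Markov's inequality gives $P(\mathrm{diff}(u)>\ell_n)\to0$.

*Step 2: its limit law.* For large $n$, no jump separates $u$ from the $U_i$ that are active for the selected $v$. For instance, in position (ii), $t_i<0$ implies $s_i<\eta<\tau$.

Apply Taylor's formula at $u$ in position (i), and from the appropriate side of $u_0$ in positions (ii)–(iii). It gives a bounded deterministic sequence $b=b_n$ such that, uniformly over active $i$,
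$$g(U_i)=g(u)+b(U_i-u)+\tfrac12\kappa(U_i-u)^2+o(h^2).$$
Now use Lemma 3.2 with $\theta=(g(u),hb)^{\mathrm T}$ and $x_i=\zeta_i$. Since $U_i-u=ht_i+O(\|\widehat\beta-\beta_0\|)$, Condition (A2) gives, uniformly over active $i$,
$$R_i=g(U_i)-\theta^{\mathrm T}z_i=\tfrac12\kappa h^2t_i^2+o_p\big(h^2+(nh)^{-1/2}\big).$$

Here $J=0$ on the support of $K_v$, so $\theta_v=0$. Theorem 3.1 then gives $\widehat\zeta_i=\zeta_i+o_p(1)$ uniformly over active $i$. As $\log\cosh$ is Lipschitz, $w_i=(1+o_p(1))\cosh\zeta_i$ uniformly too. By (3.3),
$$\langle wt^j\rangle\xrightarrow{p}\tfrac12Ff\mu_{j,v}.$$
Also $\langle z\sinh\zeta\rangle=\frac12\langle z\psi\rangle=O_p((nh)^{-1/2})$ by (3.4). So (3.5) becomes
$$\widehat\theta_v-\theta=S_v^{-1}\Big\{\frac{\langle z\psi\rangle}{Ff}+\frac12\kappa h^2\binom{\mu_{2,v}}{\mu_{3,v}}\Big\}+o_p\big(h^2+(nh)^{-1/2}\big). \tag{3.11}$$
The first coordinate, together with Step 1, is (3.9). If $nh^5=O(1)$, the remainder is $o_p((nh)^{-1/2})$, and (3.4) with $\phi=K_v^*$ gives (3.10). ∎

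## 4 Counterexamples

This section is not needed for the proof. It justifies the corrections made to [2, Theorem 3.3]. Unless stated otherwise, the setting is as follows.

- $p=1$, so the normalization forces $\widehat\beta=\beta_0=1$.
- $X$ has a smooth even density supported on $[-1,1]$, with $f(0)>0$.
- $\zeta$ is uniform on $[-1,1]$ and independent of $X$.
- $K_c(t)=\frac34(1-t^2)_+$, $h=n^{-1/5}$ and $u=0$.

All the models constructed below satisfy Conditions (C1)–(C5) of [2], with the Hölder condition there understood between jumps.

**Example 4.1** (The jump point) Let $g(x)=I(x\ge0)$. By Theorem 3.1 in position (iv), $\widehat a_l\xrightarrow{p}0$ and $\widehat a_r\xrightarrow{p}1$. Also $\widehat a_c\xrightarrow{p}\frac12$, because $J+\frac12$ is odd almost everywhere and $\theta_c$ is unique.

Adding a constant to the log responses does not change the residuals of a fit. Hence the reflection $(X_i,\varepsilon_i)\mapsto(-X_i,\varepsilon_i)$ exchanges $W_l$ and $W_r$, and $P(W_l\le W_r)\ge\frac12$. On this event, $\widehat g(0)$ is $\widehat a_c$, $\widehat a_l$ or $(\widehat a_l+\widehat a_r)/2$. So for every threshold,
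$$\liminf_{n\to\infty} P\big(\widehat g(0)\le\tfrac34\big)\ge\tfrac12,\qquad\text{although } g(0)=1 .$$
The estimator is not even consistent at the jump.

**Example 4.2** (Uniform integrability) Let $g=0$. Given $X=x\neq0$, let $\psi$ equal $\pm|x|^{-3}$ with probability $x^6/2$ each, and $0$ otherwise. This determines the law of $\varepsilon$. The moments in (C5) of [2] are bounded and continuous:
$$\sigma_*^2=1,\qquad G=0,\qquad E\{(\varepsilon+\varepsilon^{-1})^2\mid X\}=5,\qquad F(x)=2(1-x^6)+|x|^3\sqrt{1+4x^6}.$$
The probability that some observation has $|X_i|\le h$ and $\psi_i\ne0$ is $O(nh^7)\to0$. Thus $P(\widehat g(0)=0)\to1$, whereas (3.10) asserts a nondegenerate limit.

**Example 4.3** (The bandwidth) Let $h=n^{-a}$ with any $0<a<\frac15$. Choose $\gamma\in(0,1)$ with $a(5+2\gamma)<1$. Take $g(x)=x^2$, a constant $\lambda$, and $\zeta=\pm\operatorname{arcosh}(2+|X|^\gamma)$ with an independent fair sign.

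The centered fit is selected. Since $(nh)^{-1/2}=o(h^2)$, (3.11) gives $\widehat\theta_c=O_p(h^2)$. In Step 2 we therefore have $R_i=h^2t_i^2$ and $w_i=(2+h^\gamma|t_i|^\gamma)(1+O_p(h^2))$. Computing means and variances gives
$$\langle wt^j\rangle=f(0)\int t^j(2+h^\gamma|t|^\gamma)K_c+O_p(h^2).$$
The integrals with odd $j$ vanish, so (3.5) yields
$$\widehat a_c=h^2\,\frac{\int t^2(2+h^\gamma|t|^\gamma)K_c}{\int(2+h^\gamma|t|^\gamma)K_c}+O_p\big(h^4+(nh)^{-1/2}\big)=h^2B_c+(C_\gamma+o_p(1))h^{2+\gamma}.$$
Here $C_\gamma=\frac12\operatorname{Cov}_{\pi_c}(t^2,|t|^\gamma)>0$. As $\sqrt{nh}\,h^{2+\gamma}\to\infty$, the left side of (3.10) diverges. Thus $nh^5=O(1)$ is sharp among power bandwidths.

**Example 4.4** (The threshold) In position (ii) or (iii) of any model covered by Theorem 3.1, suppose that $\liminf\lambda>\Gamma_c$. Then the centered fit is selected, and it is inconsistent. Indeed, if $\theta_c=(0,b)^{\mathrm T}$, then (3.6) and the symmetry of $K_c$ give
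$$\int\{\sinh(J(t)-bt)-\sinh(-bt)\}\,d\pi_c=0 .$$
This is impossible, because $J$ has one sign and is nonzero on a set of positive measure.

In the other direction, let $g=0$ and $\lambda=o((nh)^{-1/2})$. Step 2 applies to all three fits, so $\widehat\theta_v=O_p((nh)^{-1/2})$. Since $\zeta$ is bounded and $\langle z\sinh2\zeta\rangle=O_p((nh)^{-1/2})$, Taylor's formula gives
$$W_v=\sigma_*^2+\frac{\langle\psi^2-\sigma_*^2\rangle}{f\mu_{0,v}}+o_p((nh)^{-1/2}).$$
As $K_c=K_l+K_r$, it follows that $\mathrm{diff}(0)=\frac12|W_l-W_r|+o_p((nh)^{-1/2})$.

By the central limit theorem and $E\psi^3=0$, the vector $\sqrt{nh}\,(W_l-W_r,\widehat a_l,\widehat a_r)$ converges in law to three independent nondegenerate normal variables. So a one-sided fit is selected with probability tending to $1$, and the limiting variance contains $V_l=V_r$ in place of $V_c$. These constants differ, since
$$V_r\ge\Big(\int_0^1K_r^*\Big)^2=1>\frac35=V_c .$$

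**Example 4.5** (The index) Add an independent second covariate, uniform on $[1,2]$. Let $\beta_0=(1,0)^{\mathrm T}$, let $g(x)=x$ on the range of the index, and let $\lambda$ be constant. Take $\widehat\beta=(\cos\alpha,\sin\alpha)^{\mathrm T}$ with $\alpha=(nh)^{-1/2}=n^{-2/5}$. This value lies in the neighborhood $\Delta_n$ allowed in [2], with $c_0=\frac1{10}$, and satisfies (3.2).

The centered fit is selected, but in Step 2 we now have $R_i=-\alpha X_{i2}+O(\alpha^2)$. The proof of (3.3), with the extra bounded factor $X_{i2}$ of mean $\frac32$, gives
$$\langle wzR\rangle=-\tfrac34\alpha Ff\,(1,0)^{\mathrm T}+o_p(\alpha).$$
By (3.5), the limit in (3.10) has mean $-\frac32$. So $o_p$ cannot be replaced by $O_p$ in (A2).

## 5 Discussion

Under the corrected hypotheses, the limit law of the jump-preserving LPRE estimator follows from the identity (3.5) and the inequality (3.8). No preliminary rate, mean squared error formula or explicit description of a fit that crosses a jump is needed.

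Our result treats deterministic bandwidths and thresholds, and an index estimate whose rate is given. It does not show that the iteration in [2] attains (A2), or that cross-validation chooses parameters in the range of Theorem 3.2. Those questions require separate arguments.
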